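# A Sharp Threshold for Private Multi-Group Aggregation with Repeated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private multi-group aggregation (PMGA), a server estimates the sum of the values in each of $k$ groups while every user's group stays locally private. The Query and Aggregate (Q&A) scheme of Naim, D'Oliveira and El Rouayheb queries each user once. We ask what changes if the server may return to the same users.

Suppose that the group proportions are public, the value distributions are unknown, and $(\epsilon,\delta)$-privacy is required with $\epsilon\to0$ and $\delta$ negligible. We show that the optimal error has a sharp threshold at
$$n^*=2\,(\theta_1^{-2}+\theta_2^{-2})\,\frac{\ln(1/\delta)}{\epsilon^2}$$
users, where $\theta_1,\theta_2$ are the two smallest proportions. With $0.99\,n^*$ users, every interactive scheme has relative mean square error $\Omega(1/(n\epsilon^2))$. With $1.01\,n^*$ users, a new scheme has error $O(1/n)$, the same order as Q&A with no added noise. It uses $O(\ln(1/\epsilon))$ one-bit answers per user, and that many answers are necessary.

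**Index Terms:** Differential privacy, interactivity, feedback, phase transition.

## I. Introduction

Naim, D'Oliveira and El Rouayheb [1] introduced the following problem. Each of $n$ users holds a value and belongs to a sensitive group. A server wants the total value in every group, but should learn almost nothing about who is in which group. A pollster, for example, may know the size of each religious community from a census and wish to find out how each one votes.

The privacy definition of [1] averages over the user's value, so the randomness of the value helps to conceal the group. In [1] this is called the *intrinsic privacy* of the Q&A scheme. To rely on it, one needs information about the value distributions, and these are what the server is trying to measure. Without such information, Q&A must add enough noise for the worst case, and its error is of order $1/(n\epsilon^2)$.

Can the server do better by querying the same users again, in the light of their earlier answers? There are reasons to expect not. Two noiseless Q&A answers from one user rule out every group for which the two selected entries disagree. Moreover, under ordinary local differential privacy (LDP), no form of interaction removes the factor $\epsilon^{-2}$ from mean estimation [2]. We show that in PMGA repeated queries remove this factor entirely above a critical number of users, and gain at most a constant factor below it.

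### A. Related Work

The closest work is [1], which analyzes Q&A and a Randomized Group (RG) scheme and leaves lower bounds open. Locally private group means and tests for group differences are studied in [3], [4]. To our knowledge, no earlier PMGA scheme that is private for all value distributions improves on the order $1/(n\epsilon^2)$.

Protecting one attribute while averaging over the others is an instance of Pufferfish privacy [5]. Lopuhaä-Zwakenberg and Goseling [6] show that a pure guarantee of this kind for all distributions is almost ordinary LDP. They improve utility by calibrating to a confidence set obtained from a public sample. Aliakbarpour et al. [7] use a known bound on the dependence between attributes. We have neither a public sample nor such a bound. For ordinary LDP, full and sequential interaction are separated in [8], [9] using problems built for that purpose. Our separation concerns sums.

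Our scheme borrows three ideas. Amplifying the residual error of a fed-back estimate is due to Schalkwijk and Kailath [10], and iterative recentering is used for central privacy in [11]. Lowering the noise in an earlier report is known as gradual release [12], and Pan [13] developed it for randomized response. Dropping individuals whose privacy budget is spent is the idea of individual filters [14]. The constant in our lower bound comes from a matrix inequality of Fiedler [15].

### B. Contributions

We locate the threshold, including its constant, for any number of groups, any proportions, and any subset of groups whose sums are wanted. Above the threshold, we construct the Repeated Query and Aggregate (RQ&A) scheme, whose error and upload cost both have optimal order. Below it, we prove a lower bound for all schemes, with no restriction on rounds or message lengths.

### C. Paper Organization

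Section II gives the model and Section III the results. Section IV describes RQ&A, and Section V sets up the lower bounds. Section VI makes comparisons, and Section VII concludes. The proofs are in the appendices.

### D. Notation

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|h\|$, and $\|h\|_H^2=h^\top Hh$. The symbol $\succeq$ denotes the positive semidefinite order.

## II. Problem Formulation

The data follow the model of [1]. The pairs $(G_i,V_i)$, $i\in[n]$, are i.i.d. The group $G_i$ equals $g\in[k]$ with probability $\theta_g>0$, where $k\ge2$. Given $G_i=g$, the value $V_i\in\{\pm1,\dots,\pm m\}$ has distribution $p_g$. We put
$$\mu_g=\frac1m\,\mathbb E[V_i\mid G_i=g],\qquad \mathbf S(g)=\sum_{i:\,G_i=g}V_i .$$
The family $p=(p_g)$ is arbitrary and unknown. We take $\theta$ to be public, and Section VI shows that this is needed. The server wants $\mathbf S(g)$ for every $g$ in a nonempty target set $\mathcal T\subseteq[k]$. The problem of [1] has $\mathcal T=[k]$.

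A *scheme* runs for a bounded number of steps. In each step the server chooses a user and a query, and that user answers. Queries and answers come from finite alphabets and may depend on all earlier messages. An answer may also depend on the user's own data and private coins. All parties follow the scheme.

The *transcript* $\tau$ lists all messages and the server's random choices, and $\tau_t$ is its prefix up to the $t$-th answer. The estimate $\hat{\mathbf S}$ is a function of $\tau$. We use the three criteria of [1].

**(i) Communication.** We count the answers that the users send and the bits in them.

**(ii) Accuracy.** The worst-case relative mean square error is
$$\mathcal E=\sup_p\ \frac1{n^2}\sum_{g\in\mathcal T}\mathbb E\big(\hat{\mathbf S}(g)-\mathbf S(g)\big)^2. \tag{1}$$

**(iii) Privacy.** The guarantee covers the whole transcript.

**Definition 1.** A scheme is *$(\epsilon,\delta)$-private* if for every $p$, user $i$, groups $g,g'\in[k]$, and set $E$ of transcripts,
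$$\Pr(\tau\in E\mid G_i=g)\le e^\epsilon\Pr(\tau\in E\mid G_i=g')+\delta. \tag{2}$$

With one data-independent query per user and $\delta=0$, this is Definition 1 of [1], imposed for every $p$. As in [1], the observer may know $p$ but does not know the user's value.

We work in the high privacy regime. Let $L=\ln(1/\delta)$ and define
$$\Gamma=\max_{g\ne g'}\left(\frac{\mathbb 1\{g\in\mathcal T\}}{\theta_g^2}+\frac{\mathbb 1\{g'\in\mathcal T\}}{\theta_{g'}^2}\right),\qquad n^*=\frac{2\Gamma L}{\epsilon^2}. \tag{3}$$
We fix $k,m,\theta,\mathcal T$ and take any sequence of triples $(\epsilon,\delta,n)$ such that
$$\epsilon\to0,\qquad \frac{L}{\ln(1/\epsilon)}\to\infty,\qquad \frac n{n^*}\to\beta\in(0,\infty). \tag{4}$$
Thus $L=\Theta(n\epsilon^2)$ and $\ln n=o(L)$. The latter says that $\delta=n^{-\omega(1)}$.

All statements hold sufficiently far along the sequence. Constants may depend on $k,m,\theta,\mathcal T,\beta$. They do not depend on $p$ or, in the lower bounds, on the scheme.

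## III. Main Results

**Above the threshold.** The first theorem gives the performance of the new scheme.

**Theorem 1 (RQ&A Scheme).** *Assume (4) with $\beta>1$. The RQ&A scheme has the following properties.*

1. *It has $O(\ln(1/\epsilon))$ rounds, and each user sends at most one bit per round.*
2. *It is $(\epsilon,\delta)$-private.*
3. *Its error satisfies $\mathcal E\le 9|\mathcal T|m^2/n$.*

**Below the threshold.** No amount of interaction helps by more than a constant factor.

**Theorem 2.** *Assume (4) with $\beta<1$. Every $(\epsilon,\delta)$-private scheme has $\mathcal E=\Omega(1/(n\epsilon^2))$.*

**The number of answers.** The third theorem shows that the repetition in Theorem 1 cannot be avoided.

**Theorem 3.** *Assume (4) with any $\beta$. There are constants $c,C>0$ such that, for every $r\ge1$, every $(\epsilon,\delta)$-private scheme that collects at most $rn$ answers, of any length, has*
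$$\mathcal E\ge \frac cn\left(1+\frac{e^{-Cr}}{\epsilon^2}\right).$$

By [1, Theorem 1], Q&A with noise parameter $\lambda=(2m-1)/(2m-1+e^\epsilon)$ is $(\epsilon,0)$-private and has error $O(1/(n\epsilon^2))$. The theorems therefore determine the order of the optimal error on both sides of $n^*$.

**Corollary 1.** *Under (4), the optimal error of an $(\epsilon,\delta)$-private scheme is*
$$\Theta\!\left(\frac1{n\epsilon^2}\right)\ \text{ if }\beta<1,\qquad\qquad \Theta\!\left(\frac1n\right)\ \text{ if }\beta>1.$$
*For $\beta>1$, an average of $\Theta(\ln(1/\epsilon))$ answers per user is necessary and sufficient for error $O(1/n)$.*

For example, take $L=\ln^2(1/\epsilon)$. Going from $0.99\,n^*$ to $1.01\,n^*$ users lowers the optimal error from order $1/\ln^2n$ to order $1/n$.

For $k$ equal groups, the threshold for one sum is $2k^2L/\epsilon^2$. The threshold for two sums is $4k^2L/\epsilon^2$, and this is also the threshold for all $k$ sums.

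## IV. The Repeated Query and Aggregate (RQ&A) Scheme

### A. Example: Two Equal Groups and Binary Values

This subsection is informal and is not used in the proofs. Let $k=2$, $m=1$, $\theta=(\frac12,\frac12)$ and $\mathcal T=\{1,2\}$. Give a user a sign vector $q\in\{\pm1\}^2$, a guess $x$ of $\mu$, and a gain $\gamma$. A user with data $(g,v)$ answers $a\in\{\pm1\}$ with probability
$$\tfrac12\big(1+a\,\gamma\,q(g)\,(v-x(g))\big).$$
For $x=0$ and $\gamma=1-2\lambda$, this is Q&A with the query matrix whose columns are $q$ and $-q$.

Averaging over the value replaces $v$ by $\mu_g$. The privacy loss is therefore about
$$\pm\gamma(\mu_1-x(1))\pm\gamma(\mu_2-x(2)).$$
On the other hand, $n$ such answers estimate each $\mu_g$ with standard deviation about $2/(\gamma\sqrt n)$.

Suppose that the guess $x$ were already this accurate. Then $\gamma$ would cancel, and the loss would be roughly Gaussian with variance $8/n$ at every gain. It would exceed $\epsilon$ with probability about $e^{-n\epsilon^2/16}$, which is less than $\delta$ exactly when $n>16L/\epsilon^2=n^*$.

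This argument is circular, since the guess is needed before the answers arrive. RQ&A breaks the circle by starting with a tiny gain and multiplying it in each round by a factor close to one. The previous round's estimate is then almost accurate enough.

Each new answer is correlated with the user's previous one, so that its privacy loss replaces the earlier loss instead of adding to it. Because $x$ moves, the replacement leaves a small remainder. This remainder can be computed from the transcript, and the few users for whom it becomes large are not queried again.

### B. The General RQ&A Scheme

Fix $\rho\in(0,1)$ with $\beta\rho^4>1$. Put
$$\zeta=\max\{\epsilon,\ (\ln n/L)^{1/8}\},\qquad \gamma_j=\frac{\rho^{R-j}}{2+2\zeta}\quad(0\le j\le R), \tag{5}$$
where the number of rounds $R$ is the least positive integer for which $\gamma_1\le\zeta^2\epsilon$. Then $\zeta\to0$ and $\gamma_1>\rho\zeta^2\epsilon$.

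We assume that $2^{|\mathcal T|}$ divides $n$. Otherwise we leave out fewer than $2^k$ users, which changes each sum by $O(1)$. In this section and in Appendix A, vectors are indexed by $\mathcal T$ and are taken to be zero at all other groups.

**1) Queries.** User $i$ receives a vector $q_i\in\{\pm1\}^{\mathcal T}$ and keeps it in all rounds. Every sign pattern is used equally often, so
$$\frac1n\sum_iq_iq_i^\top=I. \tag{6}$$
Initially all users are *active*, $x_0=0$, and $a_{i0}=0$. At the start of round $j\in[R]$, the server announces $x_{j-1}$.

**2) User's answer.** In round $j$, each active user sends a sign $a_{ij}$. Write $d_{ij}=a_{ij}-\rho a_{i,j-1}$, and put $d_{ij}=0$ for inactive users. For $g\in[k]$ and $u\in[-1,1]$, define
$$M_{ij}(g,u)=1+q_i(g)\sum_{l=1}^j\gamma_l\,d_{il}\,\big(u-x_{l-1}(g)\big). \tag{7}$$
A user with group $g$ and value $v$ sends the sign $a_{ij}$ with probability
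$$\frac{1+\rho\,a_{ij}a_{i,j-1}}2\cdot\frac{M_{ij}(g,v/m)}{M_{i,j-1}(g,v/m)}. \tag{8}$$
Appendix A verifies that this is a probability distribution.

**3) Server's update.** For $g\in\mathcal T$, the server sets
$$x_j(g)=x_{j-1}(g)+\frac1{n\theta_g\gamma_j}\sum_iq_i(g)\,d_{ij}. \tag{9}$$
The remainder of an active user is the vector
$$b_{ij}=\sum_{l=1}^j\gamma_l\,a_{il}\,(x_l-x_{l-1}). \tag{10}$$
If $\|b_{ij}\|_\infty>\zeta\epsilon$, the user becomes permanently inactive. If more than $\zeta n$ users are now inactive, or if $\|x_j\|_\infty>1+\zeta$, the server *aborts* and outputs $0$.

**4) Server's estimation.** If it has not aborted by the end of round $R$, the server outputs $\hat{\mathbf S}(g)=nm\theta_g\,x_R(g)$.

## V. The Lower Bounds

The idea is that a private transcript must conceal every user's group at all values of $\mu$ that it has not excluded at confidence level about $\delta$. These values contain an ellipsoid. The shape of the ellipsoid is determined by how strongly the answers depend on the users' values, and so is the privacy loss. We compare the two.

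The parties use independent coins, so every transcript or prefix $\tau$ has the usual product form
$$\Pr\big(\tau\mid (g_i,v_i)_{i\in[n]}\big)=W_0(\tau)\prod_{i=1}^nW_i(\tau\mid g_i,v_i). \tag{11}$$
Here $W_i$ is the probability that user $i$ gives the recorded answers when shown the recorded history. An answer by user $i$ changes no other user's factor.

We restrict the values to $\pm m$, so that $p$ is determined by $\mu$. Fix a constant $\eta\in(0,1/8]$ and let $N=\lceil L/\eta^2\rceil$. Draw $\mu\in(-1,1)^k$ from the density proportional to $\prod_g(1-\mu_g^2)^N$. For $\tau$ of positive probability, define the affine functions
$$f_{ig}(\mu)=\tfrac{1+\mu_g}2W_i(\tau\mid g,m)+\tfrac{1-\mu_g}2W_i(\tau\mid g,-m),\qquad f_i=\sum_g\theta_gf_{ig}.$$
The posterior density of $\mu$ is proportional to $e^{-\Phi}$, where
$$\Phi(\mu)=-\sum_i\ln f_i(\mu)-N\sum_g\big(\ln(1-\mu_g)+\ln(1+\mu_g)\big). \tag{12}$$
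We have $\nabla^2\Phi\succeq2NI$, and $\Phi\to\infty$ at the boundary of the cube. Hence $\Phi$ has a unique minimizer $z$. Put
$$\pi_{ig}=\frac{\theta_gf_{ig}(z)}{f_i(z)},\qquad c_{ig}=\frac{\partial_gf_{ig}}{f_{ig}(z)},\qquad \xi_i=(\pi_{ig}c_{ig})_{g\in[k]},$$
with $c_{ig}=0$ if $f_{ig}\equiv0$. Then
$$H:=\nabla^2\Phi(z)=\sum_i\xi_i\xi_i^\top+\Lambda, \tag{13}$$
where $\Lambda$ is diagonal with entries $\Lambda_g=N(1-z_g)^{-2}+N(1+z_g)^{-2}$.

**Lemma 1.** *Assume (4), let the scheme be $(\epsilon,\delta)$-private, and put*
$$\alpha^2=\frac{(1+\eta)^2}{1-3\eta}\cdot\frac{\epsilon^2}{2L}.$$
*With probability $1-o(1)$, statements (a) and (b) hold simultaneously for the full transcript and the prefixes $\tau_1,\dots,\tau_{n^2}$, and (c) holds for the full transcript.*

*(a) $\|z\|_\infty\le1/4$, and hence $\Lambda_g\le3N$ for all $g$.*

*(b) For all $i,g,g'$, we have $\pi_{ig}=\theta_g+O(\epsilon)$ and*
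$$|c_{ig}h_g-c_{ig'}h_{g'}|\le\alpha\|h\|_H\quad\text{for all }h\in\mathbb R^k. \tag{14}$$

*(c) $\operatorname{Cov}(\mu\mid\tau)\succeq H^{-1}/8$.*

**Lemma 2.** *Under the same assumptions,*
$$\mathcal E=\Omega\Big(\frac1n+\sum_{g\in\mathcal T}\mathbb E\operatorname{Var}(\mu_g\mid\tau)\Big).$$

Both lemmas are proved in Appendix B. Summing (14) over the users gives Theorem 2 (Appendix C). Applying it after every answer gives Theorem 3 (Appendix D).

## VI. Comparison with the Q&A and RG Schemes

For $m=1$ and $\mathcal T=[k]$, Q&A with $\lambda=0$ has error $(k-1)/n$, but it has no privacy guarantee valid for all $p$. Above the threshold, RQ&A has error at most $9k/n$ and is private for all $p$. It uses three resources that Q&A and RG do not, and each of them is necessary.

*Repeated queries.* By Theorem 3 with $r=1$, a scheme that hears from each user once has error $\Omega(1/(n\epsilon^2))$ for every fixed $\beta$. This holds even if each query depends on all earlier answers.

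*A positive $\delta$.* An $(\epsilon,0)$-private scheme is also $(\epsilon,\delta^{2\beta})$-private. For these parameters $n/n^*\to1/2$, so Theorem 2 applies.

*Public proportions.* Suppose that one scheme must be private and accurate throughout a fixed neighborhood of $\theta$. Let all values equal $m$, and move mass between $\theta_g$ and $\theta_{g'}$, where $g\in\mathcal T$. By (11), the Fisher information in this direction is $\sum_i\mathbb E[(f_{ig}-f_{ig'})^2/f_i^2]$. By (2), each ratio $|f_{ig}-f_{ig'}|/f_i$ is at most $O(\epsilon)$ plus a bounded nonnegative term of mean $O(\delta)$. The information is therefore $O(n\epsilon^2)$, and the van Trees inequality [16] gives error $\Omega(1/(n\epsilon^2))$ for $\theta_g$. The same order follows for $\mathbf S(g)/n$, which differs from $m\theta_g$ by $O(1/n)$ in mean square.

RQ&A also has costs that Q&A avoids. Its estimator need not be unbiased, and the server broadcasts $O(k\ln n)$ bits in each round. Privacy also depends on the server computing the feedback (9) honestly. The answers may be published so that this can be checked, since (2) covers the entire transcript.

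## VII. Conclusion

When the server may query the same users repeatedly, the optimal error in PMGA drops by a factor of order $\epsilon^{-2}$ at an explicit number of users. We have not determined the behavior at $\beta=1$ or the best constants in the error on either side. It also remains open whether a similar threshold exists for group means when the proportions are unknown.

## Appendix A. The RQ&A Scheme: Proof of Theorem 1

We first check that the scheme is well defined and derive a recursion for its error. We then treat communication, privacy and accuracy in turn.

**Validity.** Consider a user active in round $j$. Since $\gamma_ld_{il}=\gamma_la_{il}-\gamma_{l-1}a_{i,l-1}$, summation by parts gives
$$\begin{aligned}\sum_{l\le j}\gamma_ld_{il}\big(u-x_{l-1}(g)\big)&=\gamma_ja_{ij}\big(u-x_{j-1}(g)\big)+b_{i,j-1}(g)\\&=\gamma_ja_{ij}\big(u-x_j(g)\big)+b_{ij}(g).\end{aligned} \tag{15}$$
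For either sign $a_{ij}$, the first expression on the right has modulus at most $\frac{2+\zeta}{2+2\zeta}+\zeta\epsilon<1$. Hence $M_{ij}>0$.

Under the weights $(1+\rho a_{ij}a_{i,j-1})/2$, the variable $d_{ij}$ has mean $0$. Its variance is $\nu_1=1$ in round $1$ and $\nu_j=1-\rho^2$ for $j\ge2$. The zero mean shows that the two probabilities (8) add up to one.

**The law of the transcript.** Fix $p$, and let $\mathcal F_j$ be the history through round $j$. For $g\in\mathcal T$, define
$$w_j(g)=\gamma_j\theta_g\big(\mu_g-x_j(g)\big),\qquad \ell_{ij}(g)=\sum_{l\le j}\frac{d_{il}\,w_{l-1}(g)}{\rho\theta_g}.$$
Then $\|w_0\|_\infty\le\zeta^2\epsilon$ and $M_{ij}(g,\mu_g)=1+q_i(g)\ell_{ij}(g)$. For a user active in round $j$, (15) becomes
$$\ell_{ij}(g)=\frac{a_{ij}w_{j-1}(g)}{\rho\theta_g}+b_{i,j-1}(g)=\frac{a_{ij}w_j(g)}{\theta_g}+b_{ij}(g). \tag{16}$$

The ratios in (8) telescope. Given the data, the probability of a history through round $j$ is thus $\prod_iM_{ij}(g_i,v_i/m)$ times a factor that does not depend on the data. Each $M_{ij}$ is affine in its second argument, and the users' data are independent. Therefore, if $j$ is the last round in which user $i$ answers,
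$$\frac{\Pr(\tau\mid G_i=g)}{\Pr(\tau\mid G_i=g')}=\frac{1+q_i(g)\ell_{ij}(g)}{1+q_i(g')\ell_{ij}(g')}. \tag{17}$$

Averaging over the groups as well replaces $M_{ij}$ by $\bar M_{ij}=1+\sum_g\theta_gq_i(g)\ell_{ij}(g)$. So, given $\mathcal F_{j-1}$, the answers in round $j$ are independent, with probabilities
$$\frac{1+\rho a_{ij}a_{i,j-1}}2\,(1+d_{ij}t_{ij}),\qquad t_{ij}=\frac{\langle q_i,w_{j-1}\rangle}{\rho\bar M_{i,j-1}}.$$
In particular, active users satisfy
$$\mathbb E[d_{ij}\mid\mathcal F_{j-1}]=\nu_jt_{ij},\qquad \mathbb E[d_{ij}^2\mid\mathcal F_{j-1}]\le\nu_j(1+2|t_{ij}|). \tag{18}$$

**The error recursion.** Call round $j$ *regular* if it takes place and $\|w_l\|_\infty\le\epsilon$ for all $l<j$. This event is determined by $\mathcal F_{j-1}$, and round $1$ is regular. In a regular round, (16) shows that every active user has
$$\|\ell_{i,j-1}\|=O(\epsilon),\qquad \bar M_{i,j-1}=1+O(\epsilon),\qquad t_{ij}=O(\|w_{j-1}\|)=O(\epsilon). \tag{19}$$

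Put $Z_j=\frac1n\sum_{i\text{ active}}q_i(\nu_jt_{ij}-d_{ij})$ in regular rounds, and $Z_j=0$ otherwise. In a regular round, (9) reads
$$w_j=\rho^{-1}(I-\nu_jA_j)\,w_{j-1}+Z_j,\qquad A_j=\frac1n\sum_{i\text{ active}}\frac{q_iq_i^\top}{\bar M_{i,j-1}}.$$
By (6), $A_1=I$. In later regular rounds at most $\zeta n$ users are inactive, so (19) and $\epsilon\le\zeta$ give $A_j=I+O(\zeta)$. Hence, in regular rounds,
$$w_1=Z_1,\qquad w_j=\rho w_{j-1}+Z_j+e_j\quad(j\ge2),\qquad \|e_j\|\le\kappa\|w_{j-1}\|, \tag{20}$$
for a deterministic $\kappa=O(\zeta)$. Set $e_j=0$ for $j=1$ and for rounds that are not regular.

Let $Y_j=\sum_{l=1}^j\rho^{j-l}Z_l$. For regular $j$, we have $w_j=Y_j+\sum_{l\le j}\rho^{j-l}e_l$, and so
$$\|w_j-Y_j\|=O(\zeta\epsilon). \tag{21}$$
This bound also holds for $j=0$.

Fix $j$ and a vector $h$, and reveal the answers one at a time. Then $\langle h,Y_j\rangle$ is the final value of a martingale with increments $O(\|h\|/n)$. By (6), (18) and (19), the sum of its conditional variances is at most
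$$(1+O(\epsilon))\frac{\|h\|^2}n\sum_{l=1}^j\rho^{2(j-l)}\nu_l=(1+O(\epsilon))\frac{\|h\|^2}n. \tag{22}$$

**1) Communication.** Since $\zeta\ge\epsilon$, (5) gives $R=O(\ln(1/\epsilon))$. Each answer is one sign.

**2) Privacy.** We use Freedman's inequality [17]. If a martingale starts at $0$, has increments bounded by $K$, and has conditional variances summing to at most $\sigma^2$, then its final value exceeds $t>0$ with probability at most $\exp\big(-t^2/(2\sigma^2+2Kt/3)\big)$.

Let $\mathcal G$ be the event that
$$\frac{|Y_j(g)|}{\theta_g}+\frac{|Y_j(g')|}{\theta_{g'}}\le\rho^2\epsilon\quad\text{for all }j\le R\text{ and all }g\ne g'\text{ in }[k].$$
Each left side is the maximum of at most four linear forms $\langle h,Y_j\rangle$ with $\|h\|^2\le\Gamma$. By (22) and a union bound,
$$\Pr(\mathcal G^c)\le O(R)\exp\Big(-(1-O(\epsilon))\frac{\rho^4n\epsilon^2}{2\Gamma}\Big)=e^{-(\beta\rho^4+o(1))L}\le\delta\min_g\theta_g.$$
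Hence $\Pr(\mathcal G^c\mid G_i=g)\le\delta$ for all $i$ and $g$.

On $\mathcal G$, (21) gives $\|w_j\|_\infty\le\epsilon$ for every regular $j$. By induction, every round that takes place is regular. Let $j$ be the last round in which user $i$ answers, so that $\|b_{i,j-1}\|_\infty\le\zeta\epsilon$. By (21) and the first equality in (16),
$$|\ell_{ij}(g)|+|\ell_{ij}(g')|\le\rho\epsilon+O(\zeta\epsilon)\qquad(g\ne g').$$
The logarithm of (17) is therefore at most $\rho\epsilon+o(\epsilon)\le\epsilon$. For fixed $p$, the event $\mathcal G$ is determined by the transcript, so (2) follows.

**3) Accuracy.** We first show that the server aborts with probability $O(n^{-2})$.

Given $\mathcal F_{j-1}$, Hoeffding's lemma shows that $\sqrt nZ_j(g)$ is sub-Gaussian with variance proxy $1$. Hence $\mathbb E[e^{nZ_j(g)^2/4}\mid\mathcal F_{j-1}]\le\sqrt2$. By iteration and Markov's inequality, with probability at least $1-k/n^2$,
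$$\sum_j\|Z_j\|^2\le\frac{k(2R+8\ln n)}n=O(\zeta^8\epsilon^2). \tag{23}$$
Here we used $R=O(\ln n)$, $\ln n\le\zeta^8L$ and $L/n=O(\epsilon^2)$.

By (20), regular rounds satisfy
$$\|w_j\|\le\sum_{l\le j}(\rho+\kappa)^{j-l}\|Z_l\|. \tag{24}$$
On the event (23), Young's convolution inequality gives $\sum_{j\text{ regular}}\|w_j\|^2=O(\zeta^8\epsilon^2)$. So every round that takes place is regular. Moreover, for $g\in\mathcal T$ and $j\ge1$,
$$|x_j(g)-\mu_g|=O(\zeta^4\epsilon/\gamma_1)=O(\zeta^2).$$
Thus $\|x_j\|_\infty$ never exceeds $1+\zeta$.

Next we count the inactive users. Let $\Delta_{ij}=\|\ell_{ij}\|^2-\|\ell_{i,j-1}\|^2$ in regular rounds, and $\Delta_{ij}=0$ otherwise. In regular rounds, (18) and (19) give
$$|\Delta_{ij}|=O(\epsilon^2),\qquad \mathbb E[\Delta_{ij}\mid\mathcal F_{j-1}]=O(\|w_{j-1}\|^2).$$
By the maximal form of the Azuma–Hoeffding inequality, with probability at least $1-n^{-2}$, every $j\le R$ satisfies
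$$\frac1n\sum_{l\le j}\sum_i\big(\Delta_{il}-\mathbb E[\Delta_{il}\mid\mathcal F_{l-1}]\big)\le O\Big(\epsilon^2\sqrt{R\ln n/n}\Big)=o(\zeta^4\epsilon^2). \tag{25}$$

Suppose that (23) and (25) both hold. Since $\|w_0\|^2=O(\zeta^4\epsilon^2)$, we get $\frac1n\sum_i\|\ell_{ij}\|^2=O(\zeta^4\epsilon^2)$ after every round. By the second equality in (16), a user who becomes inactive in round $j$ has
$$\|\ell_{ij}\|\ge\zeta\epsilon-O(\zeta^4\epsilon)\ge\zeta\epsilon/2,$$
and this vector does not change afterwards. So only $O(\zeta^2n)$ users become inactive, and the server does not abort.

On this event, which has probability $1-O(n^{-2})$,
$$\frac{\hat{\mathbf S}(g)}n-m\theta_g\mu_g=-\frac m{\gamma_R}\Big(Y_R(g)+\sum_l\rho^{R-l}e_l(g)\Big).$$
Outside it, the left side is $O(1)$ by the abort rule.

By (22), $\mathbb EY_R(g)^2\le(1+o(1))/n$. We also have $\mathbb E\|Z_l\|^2\le k/n$. Together with (20), (24) and Minkowski's inequality, this shows that $\sum_l\rho^{R-l}e_l(g)$ has root mean square $O(\zeta/\sqrt n)$. As $\gamma_R\to1/2$, the left side has root mean square at most $(2+o(1))m/\sqrt n$.

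Finally, $\mathbf S(g)/n$ has mean $m\theta_g\mu_g$ and variance at most $m^2\theta_g/n$. All bounds are uniform in $p$, and $\theta_g<1$, so
$$\mathcal E\le\frac{m^2}n\sum_{g\in\mathcal T}\big(2+\sqrt{\theta_g}+o(1)\big)^2\le\frac{9|\mathcal T|m^2}n.\qquad\blacksquare$$

## Appendix B. Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Every affine function $f\ge0$ on $[-1,1]^k$ satisfies
$$\|\nabla f\|_1\le f(0),\qquad (1-\|\mu\|_\infty)f(0)\le f(\mu)\le(1+\|\mu\|_\infty)f(0). \tag{26}$$
By (12), $e^{-\Phi}$ is a product of $n+2kN=O(n)$ such functions, which we call its factors. Summing over the factors, we have $\nabla^2\Phi=\sum_f\nabla f\,\nabla f^\top/f^2$.

The posterior density vanishes to order at least $N$ on the boundary. Integration by parts therefore gives, for any vector $y$ determined by $\tau$,
$$\mathbb E[(\mu-y)\nabla\Phi^\top\mid\tau]=I,\qquad \mathbb E[\nabla\Phi\,\nabla\Phi^\top\mid\tau]=\mathbb E[\nabla^2\Phi\mid\tau]. \tag{27}$$

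**Part (a).** Strong convexity gives $\langle\nabla\Phi(\mu),\mu-z\rangle\ge2N\|\mu-z\|^2$. Taking the trace in (27) yields $\mathbb E[\|\mu-z\|^2\mid\tau]\le k/(2N)$. So for every prefix, $z$ is within $\sqrt{k/(2N)}$ of the posterior mean.

For the empty prefix $z=0$, and hence $\mathbb E\|\mu\|^2\le k/(2N)$. The posterior means form a martingale. By Doob's inequality, they all have norm at most $1/8$ with probability at least $1-32k/N$. Since $N\to\infty$, (a) follows.

**Part (b).** Define
$$\psi(\tau,\mu)=\sum_{i,g,g'}\frac{\big(f_{ig}(\mu)-e^\epsilon f_{ig'}(\mu)\big)_+}{f_i(\mu)}.$$
By (11), $\Pr(\tau\mid\mu,G_i=g)=\Pr(\tau\mid\mu)f_{ig}(\mu)/f_i(\mu)$. Prefixes inherit (2), so $\mathbb E\psi\le nk^2\delta$ for the full transcript and for each prefix. By Markov's inequality and a union bound, with probability $1-O(1/n)$,
$$\mathbb E[\psi\mid\tau]\le n^4\delta \tag{28}$$
for all $n^2+1$ transcripts in the lemma. Fix one that satisfies (a) and (28).

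*Claim.* If $\|y\|_\infty\le1/2$ and $\Phi(y)\le\Phi(z)+(1-\eta)L$, then $f_{ig}(y)\le e^{(1+\eta)\epsilon}f_{ig'}(y)$ for all $i,g,g'$.

Suppose that this fails for user $i$. We may choose $g$ to maximize $f_{ig}(y)$, so that $f_{ig}(y)\ge f_i(y)$. Consider the cube $\|\mu-y\|_\infty\le1/n$. By (26), each of the functions $f_{ig}$, $f_{ig'}$ and each factor of $e^{-\Phi}$ stays within $1\pm2/n$ times its value at $y$. Since $1/n=o(\epsilon)$, throughout this cube
$$\psi\ge\frac{1-2/n}{1+2/n}-e^{-\eta\epsilon}\ge\frac{\eta\epsilon}2.$$
The posterior density is at least $2^{-k}$ at its mode $z$. On the small cube it is therefore at least
$$2^{-k}e^{-(1-\eta)L}(1-2/n)^{n+2kN}=\Omega(\delta^{1-\eta}).$$
Thus $\mathbb E[\psi\mid\tau]=\Omega(\epsilon n^{-k}\delta^{1-\eta})$. This contradicts (28), because $\epsilon\ge1/n$ and $\ln n=o(L)$. The claim is proved.

Taking $y=z$ shows that all $f_{ig}(z)$ are positive and that $\pi_{ig}=\theta_g+O(\epsilon)$.

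Now let $\|h\|_H^2=2(1-3\eta)L$. Since $H\succeq2NI$, we have $\|h\|\le\eta$, and so $\|z\pm h\|_\infty\le1/2$. For each factor $f$, write $f(z+h)=f(z)(1+t_f)$. Then $|t_f|\le2\eta$ by (26). Also $\sum_ft_f=0$ because $\nabla\Phi(z)=0$, and $\sum_ft_f^2=\|h\|_H^2$. Using $-\ln(1+t)\le-t+\frac{t^2}{2(1-|t|)}$, we obtain
$$\Phi(z+h)-\Phi(z)\le\frac{1-3\eta}{1-2\eta}\,L\le(1-\eta)L.$$
The same holds for $-h$, so the claim applies at both points.

Put $s=c_{ig}h_g$ and $s'=c_{ig'}h_{g'}$. Both have modulus less than $1$ by (26). The claim gives
$$\left|\ln\frac{f_{ig}(z)}{f_{ig'}(z)}+\ln\frac{1\pm s}{1\pm s'}\right|\le(1+\eta)\epsilon.$$
Subtracting the two cases yields $|\operatorname{artanh}s-\operatorname{artanh}s'|\le(1+\eta)\epsilon$. The derivative of $\operatorname{artanh}$ is at least $1$, so
$$|s-s'|\le(1+\eta)\epsilon=\alpha\|h\|_H.$$
By homogeneity, (14) holds for all $h$.

**Part (c).** By (27) and the matrix Cauchy–Schwarz inequality,
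$$\operatorname{Cov}(\mu\mid\tau)\succeq\big(\mathbb E[\nabla^2\Phi\mid\tau]\big)^{-1}.$$
Let $U=(1-\|\mu\|_\infty)^{-2}$. By (26), $\nabla^2\Phi(\mu)\preceq4UH$. Moreover $1\le U\le\prod_g(1-|\mu_g|)^{-2}$. Under the prior, the terms of this product are independent, and each has mean
$$\frac{\int_{-1}^1(1-t^2)^{N-2}(1+|t|)^2\,dt}{\int_{-1}^1(1-t^2)^N\,dt}\longrightarrow1.$$
Markov's inequality applied to $\mathbb E[U\mid\tau]-1$ gives $\mathbb E[U\mid\tau]\le2$ with probability $1-o(1)$. This proves (c). $\blacksquare$

### B. Proof of Lemma 2

First fix $\mu=0$ and $g\in\mathcal T$. By (11), the users' data are independent given $\tau$. Let $X_i=V_i\mathbb 1\{G_i=g\}$ and $P_i=\Pr(G_i=g\mid\tau)$. Then
$$\operatorname{Var}(\mathbf S(g)\mid\tau)=\sum_i\operatorname{Var}(X_i\mid\tau)\ge\sum_i\operatorname{Var}\big(|X_i|\,\big|\,\tau\big)=m^2\sum_iP_i(1-P_i).$$
By (2), the laws of $\tau$ given different values of $G_i$ are within total variation distance $e^\epsilon-1+\delta$. Hence $\mathbb E|P_i-\theta_g|=O(\epsilon)$, and $\mathcal E=\Omega(1/n)$.

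Now draw $\mu$ from the prior. For every $\mu$, we have $\sum_g\mathbb E(\mathbf S(g)/n-m\theta_g\mu_g)^2\le m^2/n$. The posterior mean minimizes mean square error, so the triangle inequality gives
$$m\Big(\sum_{g\in\mathcal T}\theta_g^2\,\mathbb E\operatorname{Var}(\mu_g\mid\tau)\Big)^{1/2}\le\sqrt{\mathcal E}+\frac m{\sqrt n}=O(\sqrt{\mathcal E}).\qquad\blacksquare$$

## Appendix C. The Threshold: Proof of Theorem 2

Since $\beta<1$, we may choose $\eta$ so that $\beta(1+\eta)^2/(1-3\eta)<1-\eta$. Fix a full transcript that satisfies the conclusions of Lemma 1.

We first replace the weights $\pi_{ig}$ in (13) by $\theta_g$. This needs an argument, because $H$ may be badly conditioned. Let
$$\tilde\xi_i=(\theta_gc_{ig})_{g\in[k]},\qquad \tilde H=\sum_i\tilde\xi_i\tilde\xi_i^\top+\Lambda.$$
Since $\sum_g(\pi_{ig}-\theta_g)=0$, Lemma 1(b) gives
$$|\langle\xi_i-\tilde\xi_i,h\rangle|=\Big|\sum_g(\pi_{ig}-\theta_g)(c_{ig}h_g-c_{i1}h_1)\Big|=O(\epsilon\alpha)\|h\|_H.$$
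We have $n\alpha^2=O(1)$. The triangle inequality in $\mathbb R^{n+k}$ therefore yields
$$\|h\|_{\tilde H}=(1+O(\epsilon))\|h\|_H\quad\text{for all }h. \tag{29}$$

Let $g\ne g'$ attain the maximum in (3). Let $D$ be the diagonal matrix whose only nonzero entries are $D_{gg}=1/\theta_g$ and $D_{g'g'}=-1/\theta_{g'}$. By (14) and (29), $|\langle D\tilde\xi_i,h\rangle|\le(1+o(1))\alpha\|h\|_{\tilde H}$ for all $h$. Equivalently,
$$(D\tilde\xi_i)^\top\tilde H^{-1}(D\tilde\xi_i)\le(1+o(1))\alpha^2.$$
Summing over the users and using the choice of $\eta$, we get
$$\operatorname{tr}\big(D\tilde H^{-1}D(\tilde H-\Lambda)\big)\le(1+o(1))n\alpha^2\le(1-\eta)\Gamma. \tag{30}$$

On the other hand, put $B=\tilde H^{-1/2}D\tilde H^{1/2}$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(D\tilde H^{-1}D\tilde H)=\operatorname{tr}(B^\top B)\ge\operatorname{tr}(B^2)=\operatorname{tr}(D^2).$$
This is Fiedler's inequality [15] in trace form.

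For $s\in[k]$, let $\phi_s=1-\Lambda_s(\tilde H^{-1})_{ss}$. These numbers are nonnegative because $\tilde H\succeq\Lambda$. The last display and (30) give
$$\Gamma\min_{s\in\mathcal T}\phi_s\ \le\ \frac{\phi_g}{\theta_g^2}+\frac{\phi_{g'}}{\theta_{g'}^2}\ \le\ (1-\eta)\Gamma.$$
So some $s\in\mathcal T$ has $(\tilde H^{-1})_{ss}\ge\eta/\Lambda_s\ge\eta/(3N)$. By (29) and Lemma 1(c),
$$\sum_{s\in\mathcal T}\operatorname{Var}(\mu_s\mid\tau)\ge\frac{\eta}{25N}.$$
This holds with probability $1-o(1)$, and $N=\Theta(n\epsilon^2)$. Lemma 2 completes the proof. $\blacksquare$

## Appendix D. The Number of Answers: Proof of Theorem 3

If $r>n$, then $e^{-Cr}/\epsilon^2\to0$ for any fixed $C>0$, and Lemma 2 suffices. So assume $r\le n$. Take $\eta=1/8$ and fix $g\in\mathcal T$. We work on the event of Lemma 1, which now covers every prefix.

Using the functions $f_i$ of the prefix $\tau_t$, put
$$s_{it}=\frac{\partial_gf_i}{f_i(0)},\qquad K_t=N+\sum_is_{it}^2.$$
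Then $K_0=N$. For each prefix, (26) and Lemma 1(a) give $\frac34f_i(0)\le f_i(z)\le\frac54f_i(0)$. Since $\xi_i(g)=\partial_gf_i/f_i(z)$, it follows that
$$H_{gg}\le3K_t,\qquad |s_{it}|\le\tfrac54|\xi_i(g)|\le\tfrac54|c_{ig}|.$$
Applying (14) to the $g$-th coordinate vector gives $c_{ig}^2\le\alpha^2H_{gg}$. Hence $s_{it}^2\le5\alpha^2K_t$.

The $t$-th answer changes the factor of only one user, so $K_t\le K_{t-1}+5\alpha^2K_t$. There are at most $rn$ answers, and $n\alpha^2=O(1)$. The final value of $K_t$ is therefore at most $N(1-5\alpha^2)^{-rn}\le Ne^{Cr}$ for a constant $C$. By Lemma 1(c),
$$\operatorname{Var}(\mu_g\mid\tau)\ge\frac{(H^{-1})_{gg}}8\ge\frac1{8H_{gg}}\ge\frac{e^{-Cr}}{24N}$$
with probability $1-o(1)$. Since $N=\Theta(n\epsilon^2)$, Lemma 2 gives the theorem. $\blacksquare$
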